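# One Redundant Sensor Gives the Greedy Policy Sublinear Regret in Generic Gaussian Partially Observed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits with arm-specific parameters are usually run with deliberate exploration, because the greedy policy can abandon a good arm forever. We show that partial observation can remove this danger. We consider a centered Gaussian context, common to all arms and seen through $d_y$ linear sensors, with Gaussian noises and no reward intercepts. The policy is greedy ridge regression after $d_y$ forced pulls per arm.

Suppose $d_y$ exceeds the rank $q$ of the sensing matrix, even by one. Then, for any number of arms and almost every parameter, the regret is almost surely $\widetilde O(T^{1/(q+2)})$. If every arm is optimal with positive probability, it is almost surely $O(\log T)$. In that case the expected regret is also $O(\log T)$, once $d_y-q$ exceeds a fixed polynomial in $q$, the number of arms, and the ratio of the arms' noise levels. With at least $q+2$ arms, the condition $d_y>q$ is necessary for sublinear regret, and filtering the observations first brings linear regret back with positive probability.

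## 1. Introduction

In a contextual bandit, a learner repeatedly sees side information, selects one of finitely many arms, and receives the reward of that arm only. Optimism and Thompson sampling (Abbasi-Yadkori et al., 2011; Agrawal & Goyal, 2013) learn by sometimes selecting arms that look inferior. Such choices can be costly or unethical, so it is important to know when they are needed.

The answer depends on the reward structure. When all arms share one parameter, diverse contexts make the greedy policy efficient (Kannan et al., 2018; Kim & Oh, 2024). The case of a public context and private parameters is harder, since an arm whose estimate lies inside the convex hull of the other estimates is never selected. For this case, Bastani et al. (2021) prove logarithmic regret with two arms, but with more arms they obtain success only with some probability. The guarantee of Kannan et al. (2018) for private parameters needs a warm start that depends on the instance and on the failure probability. For finite reward classes, Slivkins et al. (2025) show that greedy fails whenever some wrong model agrees with the truth along its own, suboptimal, greedy policy.

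Contexts are often observed only through noisy sensors. Park & Faradonbeh (2022) analyze the greedy policy in this setting for a shared parameter. For private parameters, Anonymous (2023), which is our starting point, and Park & Faradonbeh (2024) turn to Thompson sampling. The latter paper gives the failure of greedy as a reason. The former regresses rewards on the filtered context and asks what can be done when the sensing matrix is unknown.

We show that ignoring the sensing matrix can make exploration unnecessary. Let $m$ be the number of sensors minus the rank $q$ of that matrix. For the Gaussian model of Section 2 and parameters in general position, greedy regression on the raw observations behaves as follows.

- If $m\ge1$, it almost surely learns every arm that is optimal with positive probability, however many arms there are.
- The learning time has tail at most $t^{-\gamma m}$ for large $t$. Here $1/\gamma$ is polynomial in $q$, the number of arms, and the ratio of noise levels. It does not depend on the gaps between arms.
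- If $m=0$, or if the observations are filtered first, it fails with positive probability as soon as there are $q+2$ arms.

The informal mechanism is overfitting. After $n$ pulls, an arm has spurious coefficients of size about $\sqrt{m/n}$ on the redundant directions. These perturb its index as a posterior sample would. Other forms of implicit exploration have been obtained from perturbed rewards (Kveton et al., 2019) and from regularization (Li et al., 2026).

The difficulty here is that the perturbation revives an abandoned arm only when the informative part of the observation is equally small. Its information then grows like $\sum_n m/n$, which is logarithmic. This is exactly the boundary at which adaptive least squares can be inconsistent (Lai & Wei, 1982), so standard confidence ellipsoids do not suffice. We show that the two blocks of the regression decouple on most time scales, and that competing arms cannot intercept too many of the informative pulls.

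Section 2 formulates the model, Section 3 gives the policy, and Section 4 states the results. Section 5 concludes, and the Appendix contains the proofs.

We write $|\cdot|$ for the Euclidean norm, $\|g\|_B^2=g^\top Bg$, and $\lambda_{\min}$ for the smallest eigenvalue.

## 2. Problem Formulation

There are $N\ge2$ arms. The reward of arm $i$ and the observation at time $t$ are

$$r_i(t)=x(t)^\top\mu_i+\varepsilon_i(t),\qquad y(t)=Ax(t)+\xi(t), \tag{1}$$

where $0\neq A\in\mathbb R^{d_y\times d_x}$. The hidden contexts $x(t)\sim\mathcal N(0,\Sigma_X)$, the sensing noises $\xi(t)\sim\mathcal N(0,\Sigma_Y)$, and the centered Gaussian reward noises are independent and nondegenerate. Their laws do not change with time. The learner knows none of the parameters.

Put $\Sigma=A\Sigma_XA^\top+\Sigma_Y$ and $D=\Sigma_XA^\top\Sigma^{-1}$, so that $\mathbb E[x(t)\mid y(t)]=Dy(t)$. Then $r_i(t)=y(t)^\top\eta_i+\zeta_i(t)$, where $\eta_i=D^\top\mu_i$ and $\zeta_i(t)$ is Gaussian and independent of $y(t)$. All $\eta_i$ lie in one subspace of dimension $q=\operatorname{rank}(A)$. We call $m=d_y-q$ the number of *redundant sensors*.

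Whitening and rotating $y(t)$ gives the following model with $u(t)$ standard Gaussian. This change of coordinates is used only in the analysis.

**Assumption 2.1.** The observations $y(t)=(u(t),z(t))\in\mathbb R^q\times\mathbb R^m$ are i.i.d. The vector $z(t)$ is standard Gaussian and independent of $u(t)$. The density $f$ of $u(t)$ is bounded away from zero near the origin and bounded above by a multiple of a centered Gaussian density. The rewards are

$$r_i(t)=y(t)^\top\eta_i+\zeta_i(t),\qquad \eta_i=(\theta_i,0),$$

where $\zeta_i(t)\sim\mathcal N(0,\sigma_i^2)$, with $\sigma_i>0$, is independent of $y(t)$ and of the past.

This also covers a fully observed bandit, for example with contexts uniform on a centered cube, to which $m$ pure noise features are appended. We write $d=q+m$ and $\varrho=\max_i\sigma_i/\min_i\sigma_i$.

**Assumption 2.2 (general position).** Any $q+1$ or fewer of $\theta_1,\dots,\theta_N$ are affinely independent.

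In (1), the linear map $\mu_i\mapsto\theta_i$ is onto. So Assumption 2.2 holds for Lebesgue-almost every $(\mu_1,\dots,\mu_N)$.

Performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_i y(t)^\top\eta_i-y(t)^\top\eta_{a(t)}\Big),$$

where $a(t)$ is the selected arm. An arm is *useful* if it is optimal with positive probability, that is, if $\theta_i$ is a vertex of $\operatorname{conv}\{\theta_1,\dots,\theta_N\}$. By Assumption 2.2 and Carathéodory's theorem, a parameter that lies in the convex hull of some others lies in the interior of that hull.

## 3. Reinforcement Learning Policy

For a fixed $B_0\succ0$, define the ridge estimates

$$B_i(t)=B_0+\sum_{s<t:\,a(s)=i}y(s)y(s)^\top,\qquad \widehat\eta_i(t)=B_i(t)^{-1}\sum_{s<t:\,a(s)=i}y(s)r_i(s). \tag{2}$$

**Algorithm 1: Greedy policy on raw observations**

1. Pull each arm $n_0$ times in a fixed order, for any fixed $n_0\ge d$.
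2. At each later time, observe $y(t)$ and select $a(t)=\arg\max_i y(t)^\top\widehat\eta_i(t)$.
3. Update the selected arm by (2).

Ties have probability zero. A linear change of coordinates changes only $B_0$. Thus our results cover ordinary ridge regression in (1), which uses no knowledge of $A$, $q$, or $T$.

## 4. Results

Assumptions 2.1 and 2.2 hold throughout. The instance is fixed as time grows. The constants in $O(\cdot)$, and the time from which the bounds apply, may depend on it.

### 4.1. Learning the useful arms

For $\kappa>0$, let $\tau_\kappa$ be the first time such that $\lambda_{\min}(B_i(t))\ge\kappa t$ for all $t\ge\tau_\kappa$ and all useful arms $i$.

**Theorem 4.1.** *Let $m\ge1$. There are $\gamma>0$, depending only on $N,q,\varrho,f$, and an instance-dependent $\kappa>0$ such that*

$$\mathbb P(\tau_\kappa>t)\le t^{-\gamma m}\quad\text{for all large }t.$$

*In the Gaussian model (1), one can take $\gamma=((N+q)\varrho)^{-C_0}$ with an absolute constant $C_0$. Moreover, almost surely $|\widehat\eta_i(t)-\eta_i|=O(t^{-1/2}\log t)$ for every useful arm.*

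Thus one redundant sensor suffices for any number of arms, and further sensors raise the guaranteed tail exponent linearly.

### 4.2. Regret upper bounds

**Theorem 4.2.** *Let $m\ge1$, and let $\gamma$ be as in Theorem 4.1.*

*(a) If all arms are useful, then $\mathrm{Regret}(T)=O(\log T)$ almost surely, and*

$$\mathbb E\,\mathrm{Regret}(T)=O(\log T+T^{1-\gamma m}).$$

*In particular, the expected regret is $O(\log T)$ when $m\ge1/\gamma$.*

*(b) In general, $\mathrm{Regret}(T)=O(T^{1/(q+2)}\log^3T)$ almost surely, and*

$$\mathbb E\,\mathrm{Regret}(T)=O(T^{1/(q+2)}\log T+T^{1-\gamma m}).$$

The hypothesis of (a) is also used by Anonymous (2023). The order $\log T$ is minimax optimal already for two arms (Goldenshluger & Zeevi, 2013).

### 4.3. Necessity of redundancy

That greedy can drop an arm is well known (Bastani et al., 2021). The next theorem gives the form of this fact that complements Theorem 4.1.

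**Theorem 4.3.** *Let $N\ge q+2$, and suppose that $m=0$ or $q\ge3$. Put $J=1$ if all arms are useful, and $J=N-q-1$ otherwise. There is $\kappa>0$ such that, for every $T$, with probability at least $\kappa T^{-Jm/q}$ some useful arm is never pulled between the warm start and time $T$. Consequently,*

$$\mathbb E\,\mathrm{Regret}(T)=\Omega(T^{1-Jm/q}).$$

*If $m=0$, the regret grows linearly with positive probability.*

For $q\ge3$ and $N\geq q+2$, both the polynomial tail in Theorem 4.1 and the linear growth of its exponent in $m$ are therefore of the right form.

**Corollary 4.4.** *Consider model (1) with $N\ge\operatorname{rank}(A)+2$ and almost any parameters. Algorithm 1 has almost surely sublinear regret if and only if $d_y>\operatorname{rank}(A)$. If it is run on the filtered contexts $Dy(t)$, it has linear regret with positive probability for every $d_y$.*

The last claim holds because $Dy(t)$ is an injective linear image of $u(t)$. Ridge regression on it is therefore an instance of (2) with $m=0$.

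## 5. Conclusion

For generic Gaussian bandits with a public context and private parameters, one redundant sensor prevents the greedy policy from abandoning useful arms. When all arms are useful, polynomially many such sensors give logarithmic expected regret. The noise that an optimal filter discards is what does the exploring.

We have not optimized the polynomial, and we do not know whether its dependence on $N$ is necessary. Our proof also uses observations whose informative part is near zero, so rewards with intercepts remain open.

## A. Appendix

Rescale the rewards so that $\max_j\sigma_j=1$. Write $\widehat\eta_j=(\widehat\theta_j,w_j)$ and $e_j=\widehat\eta_j-\eta_j=(\phi_j,w_j)$. Let $\mathbb P_t$ and $\mathbb E_t$ condition on the history before $y(t)$. Let $Q_j$ be the set of observations for which arm $j$ is selected, let $\pi_j(t)=\mathbb P_t(Q_j)$, and let $n_j(t)$ count its pulls before $t$. Put

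$$\ell=\log T,\qquad \beta_t=\mathbb E_t\min\{1,(e_{a(t)}(t)^\top y(t))^2\}.$$

We use two kinds of positive constants, whose values may change from line to line.

- The constants $\kappa,K$ may depend on everything except time.
- The constants $c,C$ lie between fixed absolute powers of $\Gamma=\max\{N+q,\varrho,\Gamma_0\}$, with $\Gamma_0$ from Lemma A.1. They do not depend on $m$, $B_0$, or the $\theta_j$.

The horizon $T$ is large, and $o(1)$ denotes a deterministic quantity that vanishes as $T\to\infty$. In Sections A.2–A.6 we assume $m\ge1$.

### A.1. Preliminary lemmas

A *cone* is a nonempty intersection of at most $N$ open half-spaces through the origin. For a cone $R$, set

$$|g|_R=\sup_{y\in R,\,|y|\le1}|g^\top y|,\qquad U(R)=\sup_{y\in R,\,|y|\le1}|u|.$$

**Lemma A.1.** *There is $\Gamma_0=\Gamma_0(N,q,f)$ such that, for every cone $R$, every $g\ne0$, and every $s>0$,*

$$\mathbb E[(g^\top y)^2\mid R]\le\Gamma_0|g|_R^2,\qquad \mathbb P(|g^\top y|\le s|g|_R\mid R)\le\Gamma_0s,\qquad \mathbb E[|y|^2\mid R]\ge m/\Gamma_0.$$

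*Given $R$, the norm $|y|$ has sub-Gaussian tails uniformly in $R$. For standard Gaussian $u$, one can take $\Gamma_0=2(N+q+1)$.*

*Proof.* Let $\mathcal L$ be spanned by the first $q$ coordinate vectors, the normals of $R$, and $g$. Its dimension is $k\le N+q+1$. The part of $y$ orthogonal to $\mathcal L$ is an independent standard Gaussian vector.

Intersect $R$ with the unit ball of $\mathcal L$. On this convex body, $g^\top y$ ranges over an interval of length at least $|g|_R$. Each section orthogonal to $g$ is the base of an inscribed double pyramid spanning that interval. So the slab $|g^\top y|\le s|g|_R$ contains at most a fraction $2ks$ of the volume.

A standard Gaussian vector in $\mathcal L$ is uniform on a ball of independent radius $\chi_{k+2}$. Conditioning on a cone does not change the law of this radius. This proves the Gaussian case, in which also $\mathbb E[|y|^2\mid R]=d$.

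For general $f$, the conditional law on $\mathcal L$ given $R$ is at most a constant times that of an isotropic Gaussian vector given $R$. This gives the first two bounds and the tails. For the third, use the orthogonal part if $m\ge2N+2$. Otherwise use the second bound with a unit vector $g\in R$. ∎

Lemma A.1 and the boundedness of $f$ give, for every cone $R$ and every event $E$,

$$\kappa U(R)^2\le\mathbb E[|u|^2\mid R]\le KU(R)^2,\qquad \mathbb P(E)^{1+2/q}\le K\,\mathbb E[|u|^2;E]. \tag{3}$$

In particular, $\mathbb P(R)\le KU(R)^q$.

**Lemma A.2.** *Let $x>0$. Each bound below holds simultaneously for all partial sums.*

*(a) Let $X_s$ be adapted $k\times k$ matrices with $0\preceq X_s\preceq I$ and conditional means $\bar X_s$. With probability at least $1-2ke^{-x}$,*

$$\tfrac12\sum\bar X_s-xI\preceq\sum X_s\preceq2\sum\bar X_s+xI.$$

*(b) Let $\zeta_s$ be centered Gaussian with variance at most one, given the past and the vector $g_s$. For fixed $W_0\succ0$, put $W=W_0+\sum g_sg_s^\top$. With probability at least $1-e^{-x}$,*

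$$\Big\|\sum g_s\zeta_s\Big\|_{W^{-1}}^2\le2x+\log\det(WW_0^{-1}).$$

*(c) Consider ridge regression with true parameter $\eta$ and Gaussian noise of variance $\sigma^2\le1$. Let $\psi_s=(\widehat\eta_{s-1}-\eta)^\top y_s$ and $\nu_s=\|y_s\|^2_{B_{s-1}^{-1}}$. With probability at least $1-e^{-x}$,*

$$\sum_{s\le k}\frac{\psi_s^2}{2+\nu_s}\le4x+\log\det(B_kB_0^{-1})+\|\eta\|_{B_0}^2.$$

*Proof.* Part (a) follows from the trace-exponential supermartingale of Tropp (2011), since $\log\mathbb Ee^{X}\preceq2\mathbb EX$ and $\log\mathbb Ee^{-X}\preceq-\mathbb EX/2$. Part (b) is Theorem 1 of Abbasi-Yadkori et al. (2011).

For (c) we use the standard square-root likelihood argument (see Zhang, 2006). Let $L_s$ be the ratio of the $\mathcal N(\psi_s,\sigma^2(1+\nu_s))$ density to the $\mathcal N(0,\sigma^2)$ density, evaluated at $\zeta_s$. The update increases $\|\widehat\eta-\eta\|_B^2$ by $\zeta_s^2-(\zeta_s-\psi_s)^2/(1+\nu_s)$. Hence

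$$\prod_{s\le k}L_s\ge\det(B_kB_0^{-1})^{-1/2}e^{-\|\eta\|_{B_0}^2/(2\sigma^2)}.$$

Given the past and $y_s$, the mean of $\sqrt{L_s}$ is at most $\exp(-\psi_s^2/(4\sigma^2(2+\nu_s)))$. Ville's inequality gives the claim. ∎

Unless stated otherwise, we use (a) with $x=\ell^2$, after truncating at $|y|,|\zeta|\le\ell$ and rescaling. Polynomially many such uses fail with *negligible* probability, meaning less than every power of $1/T$.

### A.2. Regular rounds

With probability at least $1-KT^{-m}$, the following hold for all $t\le T$ and all $j$:

$$|y(t)|,\ |\zeta_j(t)|,\ \|e_j(t)\|_{B_j(t)}\le\ell, \tag{4}$$

$$\lambda_{\min}(B_j(t))\ge\kappa\sum_{s<t}\pi_j(s)^3-2\ell^4, \tag{5}$$

$$\sum_{s\le T}\beta_s\le Cm\ell. \tag{6}$$

Call this event $\mathcal G$. Bound (4) follows from Gaussian tails and Lemma A.2(b). For (5), all one-dimensional marginals of $y$ have bounded density, so $\mathbb E[yy^\top;E]\succeq\kappa\,\mathbb P(E)^3I$, and Lemma A.2(a) applies. For (6), use parts (c) and (a) with $x=m\ell$, together with

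$$\min(1,\psi^2)\le\frac{3\psi^2}{2+\nu}+2\log(1+\nu),\qquad \log\det(B_jB_0^{-1})\le2d\ell,\qquad d\le(q+1)m.$$

Arm $j$ is *established* at time $t$ if $\lambda_{\min}(B_j(t))\ge\ell^4$. On $\mathcal G$, it then has $|e_j|\le1/\ell$. The set of established arms only grows. Let $s(t)$ be the first round in which it had its current value.

Let $\mathcal C$ be the convex hull of the true parameters $\theta_j$ of the established arms. Let $h$ be its support function, and let $V$ be the set of arms at its vertices. These objects depend on $t$. Put

$$p_t=\mathbb P_t(a(t)\notin V),\qquad \delta_t=\ell^2/\sqrt{t-s(t)}.$$

Round $t$ is *regular* if

$$t-s(t)\ge\ell^{13},\qquad p_t\le\ell^{-1/2},\qquad \max_{v\in V}|e_v(t)|\le\delta_t.$$

Regularity is determined before $y(t)$ arrives.

**Lemma A.3.** *On $\mathcal G$, all but $\ell^6$ rounds $t\le T$ have $\pi_v(t)\ge\kappa$ for every $v\in V$, and all but $\ell^{14}$ are regular. In a regular round, every estimate is within $o(1)$ of $\mathcal C\times\{0\}$.*

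*Proof.* An established arm outside $V$ has its parameter in the interior of $\mathcal C$. It is selected only if $|u|\le K|y|/\ell$, which has probability at most $K/\ell$. So if $p_t>\ell^{-1/2}$, some unestablished arm has $\pi_j(t)\ge\ell^{-1/2}/(2N)$. By (5), this happens at most $\ell^6$ times.

Each $v\in V$ beats the other arms of $V$ with probability at least $\kappa$. Hence $\pi_v(t)\ge\kappa-p_t$, which proves the first claim. Now (5) gives $\lambda_{\min}(B_v(t))\ge\kappa(t-s(t))$ whenever $t-s(t)\ge\ell^{13}$, and (4) proves the second.

Finally, suppose an estimate is at least a fixed distance from $\mathcal C\times\{0\}$. It then beats all of $V$ on a cone of fixed aperture around a separating direction. This contradicts $p_t\le\ell^{-1/2}$. ∎

### A.3. Geometry of a regular round

Fix a regular round. For $j\notin V$, define

$$R_j=\Big\{y:\widehat\eta_j^\top y>\max_{v\in V}\widehat\eta_v^\top y\Big\},\qquad b_t=\mathbb E_t[|u|^2;a(t)\notin V].$$

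Then $Q_j\subseteq R_j\subseteq\{a(t)\notin V\}$. Empty regions can be ignored below.

If $|w_j|\ge8\delta_t$, then $R_j$ contains every nonzero $y$ with $w_j^\top z\ge|w_j||z|/2$ and $|u|\le\kappa|w_j||z|$. In that case,

$$\mathbb P_t(R_j)\ge\kappa|w_j|^q. \tag{7}$$

**Lemma A.4.** *There is an instance constant $K_0$ with the following property. If $U(R_j)\ge K_0\delta_t$, there are a unit vector $y\in R_j$, a set $V_0\subseteq V$ of at most $q$ arms, an arm $v_0\in V_0$, and $s\in[\kappa U(R_j),1]$ such that the following holds. For every unit $g$ orthogonal to $\{\widehat\eta_v-\widehat\eta_{v_0}:v\in V_0\}$, one of the points $y'=y\pm sg$ satisfies*

$$\widehat\eta_j^\top y'-\max_{v\in V}\widehat\eta_v^\top y'>s\,|(\widehat\eta_j-\widehat\eta_{v_0})^\top g|.$$

*In particular, $y'\in R_j$.*

*Proof.* Choose a unit $y\in R_j$ with $|u|\ge U(R_j)/2$. By general position, any $q+1$ of the numbers $\theta_v^\top u$ have range at least $\kappa_0|u|$, for a fixed $\kappa_0>0$.

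Let $v_0$ maximize $\widehat\eta_v^\top y$ over $V$, and let $V_0$ contain the arms within $\kappa_0|u|/2$ of the maximum. For large $K_0$, we have $|V_0|\le q$. For $s=\kappa|u|$ with $\kappa$ small, $v_0$ remains a maximizer at $y\pm sg$. Choose the sign that does not decrease the advantage of $j$. ∎

**Lemma A.5.** *In a regular round, $b_t\le K(\beta_t+\delta_t^{q+2})$.*

*Proof.* Let $j\notin V$ maximize $\mathbb E_t[|u|^2;Q_j]$, and write $U=U(R_j)$. By (3),

$$\kappa\,\mathbb P_t(R_j)U^2\le b_t\le K\pi_jU^2.$$

Thus $\pi_j\ge\kappa\,\mathbb P_t(R_j)$. If $U\le K\delta_t$, the claim follows from $\pi_j\le KU^q$.

Otherwise it suffices to show that $|e_j|_{R_j}\ge\kappa U$. Indeed, Lemma A.1 then gives $|e_j^\top y|\ge\kappa U$ on half of the mass of $Q_j$, and so $\beta_t\ge\kappa b_t$.

If $\theta_j\in\mathcal C$, it is an interior point. Every unit $y\in R_j$ then satisfies

$$e_j^\top y\ge h(u)-\theta_j^\top u-\delta_t\ge\kappa|u|-\delta_t,$$

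which suffices.

If $\theta_j\notin\mathcal C$, then $|e_j|\ge\kappa$ by Lemma A.3. Apply Lemma A.4 with $g$ along the perpendicular from $\eta_j$ to the affine hull of $\{\widehat\eta_v:v\in V_0\}$. General position gives $|(\eta_j-\widehat\eta_{v_0})^\top g|\ge\kappa$. So one of two cases holds.

- If $|e_j^\top g|\ge\kappa/2$, compare the values of $e_j$ at $y$ and $y'$.
- Otherwise $|(\widehat\eta_j-\widehat\eta_{v_0})^\top g|\ge\kappa/2$, and $R_j$ contains a ball of radius $\kappa U$ around $y'$.

In both cases $|e_j|_{R_j}\ge\kappa U$. ∎

The sum of $\delta_t^{q+2}$ over regular rounds is bounded. Therefore (3), (6), (7), and Lemma A.5 give, on $\mathcal G$,

$$\sum_{t\le T\text{ regular}}\Big(b_t+p_t^{1+2/q}+\max_{j\notin V}|w_j(t)|^{q+2}\Big)\le K\ell. \tag{8}$$

The next lemma is what makes $\gamma$ independent of the parameters.

**Lemma A.6.** *In a regular round, suppose that $\theta_i\notin\mathcal C$ and $|w_i|\ge\ell\delta_t$. Then*

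$$|(\phi_i,0)|_{R_i}\ge|w_i|/4,\qquad \beta_t\ge c\,|w_i|^2\,\mathbb P_t(R_i).$$

*Proof.* Choose a unit $u_*$ with $\theta_i^\top u_*\ge h(u_*)+\kappa$. Lemma A.3 gives $-\phi_i^\top u_*\ge\kappa/2$. Put

$$s=\frac{|w_i|}{2|\phi_i^\top u_*|}=o(1),\qquad y=(su_*,\,w_i/|w_i|).$$

Then $\widehat\eta_i^\top y\ge h(su_*)+|w_i|/2$, so $y\in R_i$. Also $|y|\le2$ and $|\phi_i^\top su_*|=|w_i|/2$. This proves the first bound.

For the second, suppose first that $U(R_i)>K_1|w_i|$. Then $b_t\ge\kappa K_1^2|w_i|^2\mathbb P_t(R_i)$, while $\delta_t^{q+2}=o(1)|w_i|^2\mathbb P_t(R_i)$ by (7). For a large enough instance constant $K_1$, Lemma A.5 gives the claim with $c=1$.

Now suppose that $U(R_i)\le K_1|w_i|$. The cone $R_i$ contains every $(0,z)$ with $z$ within distance $1/2$ of $w_i/|w_i|$. Hence $|e_j|_{R_i}\ge|w_j|/3$ for all $j$, and $|\widehat\eta_i-\widehat\eta_v|_{R_i}\ge|w_i|/2$ for $v\in V$. By Lemma A.1, with probability at least $1/2$ given $R_i$, all of the following hold for all $j$ and all $v\in V$:

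$$(\widehat\eta_i-\widehat\eta_v)^\top y\ge c|w_i|,\qquad |w_j^\top z|\le C|w_j|,\qquad |e_j^\top y|\ge c|w_j|,\qquad |y|\le K.$$

Let $j$ be the arm selected at such a $y$. By Lemma A.3,

$$h(u)+o(1)|u|+w_j^\top z\ge\widehat\eta_j^\top y\ge\widehat\eta_i^\top y\ge h(u)-K\delta_t+c|w_i|.$$

Since $|u|\le K|w_i|$, this forces $|w_j|\ge c|w_i|$. Therefore $|e_j^\top y|\ge c|w_i|$, which proves the claim. ∎

### A.4. An unlearned arm receives many pulls

Fix a useful arm $i$. Let $\mathcal U$ be the event that $\mathcal G$ holds and $i$ is not established at time $T/2$. On $\mathcal U$, we have $\theta_i\notin\mathcal C$ for all $t\le T/2$. In Sections A.4 and A.5, the argument on $\mathcal U$ concerns only these rounds.

Index the samples $(u_s,z_s,\zeta_s)$ of arm $i$ by its own pulls. A subscript $k$ now denotes its state after $k$ pulls. Given the time of a pull and the earlier history, the sample is an observation conditioned on a cone, or unconditioned during the warm start. If the pulls ever stop, we continue the sequence with independent samples.

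Put $\omega=1/(20(q+3))$ and $n_*=\lceil T^\omega\rceil$.

**Lemma A.7.** *The probability that $\mathcal U$ holds and $n_i(T/2)\le n_*$ is at most $T^{-cm}$.*

*Proof.* Let $\rho=T^{-20\omega}$ and $\Lambda=n_*\ell^3$. By (8), some regular round has $|w_i|\le\rho$. On the event in question, this happens after $k\in[n_0,n_*]$ pulls, with $B_k\preceq\Lambda I$ and $|\widehat\theta_k|\le K$.

*Case 1: $m\ge12(N+q)$.* Let $F_0$ be the lower left block of $B_0$. For fixed $\theta\in\mathbb R^q$, put

$$X_k(\theta)=\sum_{s\le k}z_s\big(\zeta_s+u_s^\top(\theta_i-\theta)\big)-F_0\theta.$$

The normal equations give $|X_k(\widehat\theta_k)|\le\Lambda\rho$, and $X_k$ is $\Lambda$-Lipschitz. So $|X_k(\theta)|\le2\Lambda\rho$ for some $\theta$ in a fixed net of size $K\rho^{-q}$.

A step of this walk is $X'=X+z\zeta'$, where $\zeta'$ has bounded density given $y$. Let $z^\perp$ be the part of $z$ orthogonal to $X$. The event $|X'|\le s$ requires $|X||z^\perp|\le s|z|$, and it confines $\zeta'$ to an interval of length $2s/|z|$.

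The selection rule leaves at least $m-N$ Gaussian directions of $z$ unconstrained. So $|z^\perp|$ stochastically dominates $\chi_{m-N-1}$. For $0\le p\le m/4$, Cauchy–Schwarz gives

$$\mathbb P(|X'|\le s\mid\text{past})\le Ks^{p+1}|X|^{-p}\,\mathbb E\big[|z|^p|z^\perp|^{-p-1}\mid\text{past}\big]\le Ks^{p+1}|X|^{-p}.$$

A bound on $\mathbb E|X|^{-p}$ therefore yields a bound on $\mathbb E|X'|^{-p-1/2}$. Start with $p=0$ and iterate over the last $m$ steps. This gives $\mathbb P(|X_k(\theta)|\le s)\le Ks^{m/4}$, uniformly in $\theta$ and $k\ge m$. The union bound is

$$Kn_*\rho^{-q}(\Lambda\rho)^{m/4}\le T^{-\omega m}.$$

*Case 2: $m<12(N+q)$.* A bound of $T^{-\omega}$ suffices. Let $W$ consist of the last $m$ rows of $B_i(t)^{-1}$. While $n_i(t)\le n_*$, on $\mathcal G$ we have

$$|Wy|\ge|z|/\Lambda-K|u|. \tag{9}$$

Call a pull *degenerate* if $|Wy|\le\sqrt\rho$. In any other pull, the noise enters $w_i$ with a coefficient of norm at least $\kappa\sqrt\rho/\ell^2$. The probability that one of these pulls produces $|w_i|\le\rho$ is thus at most $Kn_*\ell^2\sqrt\rho$.

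It remains to sum the conditional probabilities of degenerate pulls. We apply Lemma A.1 to a row of $W$, in three kinds of rounds.

1. At most $K\Lambda^7$ rounds are irregular or have $\delta_t>\Lambda^{-3}$. By (9), each contributes at most $K\Lambda\sqrt\rho$.
2. In the other rounds with $U(R_i)\le\Lambda^{-2}$, (9) gives $|Wy|\ge|y|/(2\Lambda)$ on $Q_i$. Each contributes at most $K\Lambda\sqrt\rho\,\pi_i(t)$. By Lemma A.2(a), $\sum\pi_i(t)\le3n_*$ outside a negligible event.
3. In the remaining rounds, use Lemma A.4. The differences $\widehat\eta_v-\widehat\eta_{v_0}$ are within $2\delta_t$ of linearly independent vectors of $\mathbb R^q\times\{0\}$. So we can take $g$ within $K\delta_t$ of a unit vector $(0,z)$. By (9), $|Wg|\ge1/(2\Lambda)$. Comparing $y$ and $y'$ shows that some row of $W$ has $|\cdot|_{R_i}\ge\kappa\Lambda^{-3}$. The round contributes at most $K\Lambda^3\sqrt\rho\,\mathbb P_t(R_i)\le K\Lambda^7\sqrt\rho\,b_t$.

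By (8), the sum is at most $K\Lambda^8\sqrt\rho=T^{-2\omega+o(1)}$. Stopping before the sum exceeds this value bounds the probability of a degenerate pull by the same amount. ∎

### A.5. Proof of Theorem 4.1

We show that $\mathbb P(\mathcal U)\le KT^{-cm}$. By Lemma A.7, we may assume that arm $i$ receives $n_*$ pulls before time $T/2$.

**Step 1: Separating the two blocks.** Write

$$B_k=\begin{pmatrix}G_k&F_k^\top\\F_k&H_k\end{pmatrix}.$$

Lemmas A.1–A.3 and (8) give the following, outside a negligible event. For every interval $\mathcal I\subseteq[1,n_*]$ of length at least $\ell^{20}$,

$$\sum_{s\le n_*}|u_s|^2\le\ell^{17},\qquad \sum_{s\in\mathcal I}z_sz_s^\top\preceq C|\mathcal I|\,I,\qquad \sum_{s\in\mathcal I}|z_s|^2\zeta_s^2\ge cm|\mathcal I|. \tag{10}$$

For the last bound, first use $|y_s|^2$ and then subtract $\sum|u_s|^2\zeta_s^2\le\ell^{19}$. The first bound implies

$$\log\det(G_{n_*}G_0^{-1})\le K\log\ell. \tag{11}$$

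Let $\bar\phi_k=G_k^{-1}(\sum_{s\le k}u_s\zeta_s-G_0\theta_i)$. This is the error of ridge regression on $u$ alone. Put $S_k=\sum_{s\le k}z_s\zeta_s-F_0\theta_i$. The normal equations read

$$\phi_k=\bar\phi_k-G_k^{-1}F_k^\top w_k,\qquad (H_k-F_kG_k^{-1}F_k^\top)w_k=S_k-F_k\bar\phi_k.$$

For $k\ge\ell^{20}$, we have $0\preceq F_kG_k^{-1}F_k^\top\preceq H_k\preceq CkI$. Therefore

$$\|\phi_k-\bar\phi_k\|_{G_k}^2\le Ck|w_k|^2,\qquad Ck|w_k|\ge|S_k-F_k\bar\phi_k|. \tag{12}$$

**Step 2: Finding a good scale.** Consider the powers of two $n\in[\sqrt{n_*},n_*/2]$. Their number is $L\ge\omega\ell/2$. Let $\epsilon>0$ be a small constant of type $c$, to be fixed at the end. Call $n$ *good* if it satisfies all of the following.

1. $\sum_{n<s\le2n}\|u_s\|^2_{G_n^{-1}}\le\ell^{-1/2}$.
2. $\max_{n<k\le2n}\|\sum_{n<s\le k}u_s\zeta_s\|_{G_n^{-1}}\le\ell^{-1/8}$.
3. $\sum_{n<s\le2n}(\bar\phi_{s-1}^\top u_s)^2\le\epsilon m$.
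4. $\sum_{t:\,n\le n_i(t)<2n}\beta_t\le Cm$.
5. At least $cn$ indices $k\in[n,2n)$ have $|S_k-F_n\bar\phi_n|^2\ge cmn$.

The constants in conditions 4 and 5 do not depend on $\epsilon$. We show that each condition excludes at most $L/10$ further scales, except with probability $KT^{-cm}$. A good scale then exists.

A failure of condition 1 increases $\log\det G$ by at least $\log(1+\ell^{-1/2})$. By (11), there are only $o(\ell)$ such scales.

Given the first $n$ pulls, condition 1 holds and condition 2 fails with probability at most $\ell^{-1/4}$. This is Doob's inequality, for the martingale stopped before condition 1 is violated. So more than $L/10$ such scales occur with probability at most $2^L\ell^{-L/40}$, which is negligible.

For condition 3, apply Lemma A.2(c) to the regression on $u$, with $x=\epsilon mL/200$. Leverages are at most one on scales satisfying condition 1. By (11), the total squared prediction error on these scales is at most $3(4x+K\log\ell)\le\epsilon mL/10$.

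Condition 4 excludes at most $L/10$ scales by (6), if $C$ is large enough.

For condition 5, put $X_k=S_k-F_n\bar\phi_n$. Let $k_*$ be the first $k\ge n$ with $|X_k|^2\ge\epsilon_1mn$. If $k_*>3n/2$, then

$$\epsilon_1mn>|X_{3n/2}|^2\ge\sum_{n<s\le3n/2}\big(|z_s|^2\zeta_s^2+2X_{s-1}^\top z_s\zeta_s\big).$$

For small $\epsilon_1$, (10) forces the martingale term, stopped at $k_*$, below $-cmn$. By Lemmas A.1 and A.2(a), its variance is at most $C\epsilon_1mn^2$ outside a negligible event. The Gaussian exponential inequality bounds the conditional probability of this deviation by $e^{-cm/\epsilon_1}$. Choose $\epsilon_1$ so that this is at most $e^{-20m}$.

Now consider the $n'=\lceil\epsilon_2n\rceil$ pulls after $k_*$. Lemma A.2(b), with $W_0=n'I$ and $x=20m$, together with (10), gives $|X_k-X_{k_*}|^2\le Cmn'$ throughout. For small $\epsilon_2$, this is at most $\epsilon_1mn/4$, and condition 5 follows. One of the two deviations occurs on more than $L/10$ scales with probability at most $2^L(2e^{-20m})^{L/10}\le e^{-mL}$.

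**Step 3: The spurious coefficients are large.** Fix a good $n$, and put $D_n=\sum_{n<s\le2n}(\bar\phi_n^\top u_s)^2$. For $n\le k\le2n$,

$$G_k(\bar\phi_k-\bar\phi_n)=\sum_{n<s\le k}u_s(\zeta_s-\bar\phi_n^\top u_s).$$

Conditions 1–3 therefore give

$$\max_k\|\bar\phi_k-\bar\phi_n\|_{G_k}\le\ell^{-1/8}+\ell^{-1/4}\sqrt{D_n},$$

$$\sqrt{D_n}\le\sqrt{\epsilon m}+\ell^{-1/4}\max_k\|\bar\phi_k-\bar\phi_n\|_{G_k}.$$

So $D_n\le2\epsilon m$, and the maximum is $o(1)$. By (10),

$$|F_k\bar\phi_k-F_n\bar\phi_n|\le|(F_k-F_n)\bar\phi_n|+|F_k(\bar\phi_k-\bar\phi_n)|\le C\sqrt{\epsilon mn}.$$

For small $\epsilon$, condition 5 and (12) now show that at least $c_1n$ indices $k\in[n,2n)$ satisfy

$$|w_k|^2\ge c_1m/n. \tag{13}$$

Here $c_1$ does not depend on $\epsilon$.

**Step 4: The resulting pulls are informative.** Let $\mathcal T$ be the set of regular rounds with

$$n\le n_i(t)<2n,\qquad |w_i(t)|^2\ge c_1m/n,\qquad |w_i(t)|\ge\ell\delta_t.$$

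For each fixed $n$ this set is predictable, and we apply Lemma A.2(a) to all scales at once.

At most $n\ell^8$ rounds have $\ell\delta_t>\sqrt{c_1m/n}$. By (8) and Hölder's inequality, the regular ones among them satisfy

$$\sum p_t\le(K\ell)^{q/(q+2)}(n\ell^8)^{2/(q+2)}=o(n).$$

There are also only $\ell^{14}=o(n)$ irregular rounds. Thus (13) and Lemma A.2(a) give $\sum_{\mathcal T}\pi_i(t)\ge c_1n/4$.

Let $\alpha_t=\pi_i(t)/\mathbb P_t(R_i)\le1$ be the share of $R_i$ that arm $i$ actually wins. Lemma A.6 and condition 4 give

$$\sum_{t\in\mathcal T}\pi_i(t)\,\frac{|w_i(t)|^2}{\alpha_t}\le Cm,$$

where rounds with $\pi_i(t)=0$ are omitted. By Markov's inequality, rounds carrying half of $\sum_{\mathcal T}\pi_i(t)$ have $|w_i|^2/\alpha_t\le Cm/n$. In these rounds, $\alpha_t\ge c$ and $|w_i|^2\le Cm/n$. The first bound of Lemma A.6, with Lemma A.1, then gives

$$\mathbb P_t\big(a(t)=i,\ (\phi_i^\top u)^2\ge cm/n\big)\ge\pi_i(t)/2.$$

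By Lemma A.2(a), at least $cn$ pulls $s\in(n,2n]$ therefore satisfy both

$$(\phi_{s-1}^\top u_s)^2\ge cm/n\qquad\text{and}\qquad|w_{s-1}|^2\le Cm/n.$$

Sum over these pulls, using (12) and conditions 1 and 3:

$$c_2m\le\sum(\phi_{s-1}^\top u_s)^2\le2\epsilon m+Cm\ell^{-1/2}.$$

The constant $c_2$ does not depend on $\epsilon$. Taking $\epsilon<c_2/4$ gives a contradiction for large $T$. Hence $\mathbb P(\mathcal U)\le KT^{-cm}$.

**Step 5: Conclusion.** Except with probability $KT^{-cm}$, all useful arms are established by time $T/2$. They form the set $V$ from then on. Lemma A.3 and (5) give $\lambda_{\min}(B_i(T))\ge2\kappa T$ for each of them.

Sum the failure probabilities over powers of two $T\ge t/2$, and use that $B_i$ is increasing. This gives $\mathbb P(\tau_\kappa>t)\le Kt^{-cm}$, so $\gamma=c/2$ works. In model (1), $\Gamma\le3(N+q)\varrho$, which gives the stated polynomial bound.

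Finally, (4) and Borel–Cantelli give $\|e_i(t)\|_{B_i(t)}=O(\log t)$ almost surely. The estimation rate follows. ∎

### A.6. Proof of Theorem 4.2

Let $V_*$ be the set of useful arms, and put $\Delta_t=\max_{v\in V_*}|e_v(t)|$. Let $g_t\le K|u(t)|$ be the regret of round $t$.

If $a(t)\in V_*$, then $g_t\le2\Delta_t|y|$, and $g_t=|(\theta_v-\theta_{v'})^\top u|$ for two useful arms $v,v'$. The upper bound on $f$ gives

$$\mathbb E_t[g_t;a(t)\in V_*]\le K\Delta_t^2. \tag{14}$$

If $j\notin V_*$, its parameter is an interior point. So $\kappa|u|\le e_j^\top y+\Delta_t|y|$ on $Q_j$. Lemma A.1 and (3) give $\mathbb E_t[|u|^2;Q_j]\le K(\beta_t+\Delta_t^2)$. Splitting at $|u|=\rho:=T^{-1/(q+2)}$, we obtain

$$\mathbb E_t[g_t;a(t)\notin V_*]\le K\rho^{q+1}+K(\beta_t+\Delta_t^2)/\rho. \tag{15}$$

For the expectations, note that $\mathbb E|B_v(t)e_v(t)|^2\le Kt$. Hence $\mathbb E[\Delta_t^2;\mathcal E_t]\le K/t$, where $\mathcal E_t$ is the predictable event that $\lambda_{\min}(B_v(t))\ge\kappa t$ for all $v\in V_*$. Its complement contributes at most $Kt^{-\gamma m}$ to $\mathbb Eg_t$. Also $\sum_{t\le T}\mathbb E\beta_t\le K\ell$, by (6) and $\beta_t\le1$. Summing (14) and (15) proves both bounds in expectation.

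Almost surely, $\mathcal G$ holds for all large powers of two. Thus $\sum_{t\le T}\beta_t=O(\log T)$, and $\sum_{t\le T}\Delta_t^2=O(\log^3T)$ by Theorem 4.1. So (14) and (15) bound $\sum_{t\le T}\mathbb E_tg_t$ as required in (b).

If all arms are useful, then eventually $\pi_v(t)\ge\kappa$ for all $v$, and so $\Delta_t^2\le K\beta_t$. Hence $\sum_{t\le T}\mathbb E_tg_t=O(\log T)$. In this case we also have $g_t\to0$.

To pass to realized regret, apply Lemma A.2(a) with $x=\ell$ along powers of two. Use $\min(g_t,1)$ in case (a), and $\min(g_t/\ell,1)$ in case (b). ∎

### A.7. Proof of Theorem 4.3

Choose a useful arm $i$, and a set $V\not\ni i$ of $N-J$ arms whose parameters are in convex position. Their hull contains a ball of some radius $4\kappa_1$ around some point $\bar\theta$.

Consider an auxiliary run with the same data, in which only the arms of $V$ are available after the warm start. We claim that the event

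$$\mathcal A=\big\{|e_v(t)^\top y(t)|\le2\kappa_1|u(t)|\ \text{ for all }v\in V,\ t>Nn_0\big\}$$

has positive probability.

Take $\kappa_2\le2\kappa_1$ so small that errors below $\kappa_2$ imply $\pi_v\ge\kappa$ for all $v\in V$. Fix a large $t_0$. With probability at least $1/2$, assigning each observation after the warm start to its best arm in $V$ gives $\lambda_{\min}(B_v(t_0))\ge\kappa t_0$ for all $v$.

Since $n_0\ge d$, for almost all such observations the noises keep every $B_ve_v$ arbitrarily small from the end of the warm start until $t_0$, with positive probability. The greedy choices then agree with this assignment, and the inequalities in $\mathcal A$ hold up to $t_0$.

Given such a history, consider the first $t>t_0$ with $\max_v|e_v(t)|>\kappa_2t^{-2/5}$. Until then, $\pi_v\ge\kappa$. Lemma A.2 gives $\lambda_{\min}(B_v(t))\ge\kappa t$ and $\|e_v(t)\|_{B_v(t)}\le\log t$, except with probability $Kt^{-2}$, uniformly in $t_0$. So this first time equals $t$ with probability at most $Kt^{-2}$.

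Before that time, the inequalities in $\mathcal A$ cannot fail if $m=0$. If $m\ge1$, they fail at time $t$ with probability at most $Kt^{-2q/5}$, which is summable for $q\ge3$. Taking $t_0$ large proves the claim.

On $\mathcal A$, we have

$$\max_{v\in V}\widehat\eta_v^\top y\ge\bar\theta^\top u+2\kappa_1|u|.$$

By a union bound, there is $K_2$ such that, for every $T$, with probability at least $\mathbb P(\mathcal A)/2$, both $\mathcal A$ and $\max_{Nn_0<t\le T}|z(t)|/|u(t)|\le K_2T^{1/q}$ hold.

The warm-start estimates of the other $J$ arms are independent of this event and of each other. Given their designs, they are nondegenerate Gaussian vectors. So with probability at least $\kappa T^{-Jm/q}$, all of them satisfy

$$|\widehat\theta_j-\bar\theta|<\kappa_1,\qquad |w_j|\le\kappa_1T^{-1/q}/K_2.$$

These arms then lose every round up to $T$, and the actual run coincides with the auxiliary one.

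The advantages of arm $i$ in the rounds where it is optimal sum to at least $\kappa T$, except with exponentially small probability. This proves the bound on the expected regret. If $m=0$, the event above does not depend on $T$, and the law of large numbers gives linear regret on it. ∎
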